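# NONPARAMETRIC INTERMEDIATE ORDER REGRESSION QUANTILES UNDER ARBITRARY CONTINUOUS RESPONSE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns local polynomial quantile regression of degree $k$ in $d$ covariates, with bandwidth $\delta_n$ and a level $\alpha_n\le 1/2$ that may tend to zero. Ichimura, Otsu and Altonji (2019) obtain a normal limit under conditions on the tail density, the smoothness of the quantile function and the bias. We keep their conditions on the covariates and the kernel, and require of the response only a continuous conditional distribution function. We study the level error, the vector of kernel-weighted moments of the difference between the conditional levels attained by the fit and $\alpha_n$. It satisfies a finite-sample Bernstein inequality with no logarithmic factor. Given the covariates, its normal approximation holds for every sequence of such response distributions if and only if $n\delta_n^d\alpha_n^{2k+1}\to\infty$. If the levels attained by the population fit are at most $\Lambda_n\alpha_n$, with $\Lambda_n\ge1$, then $n\delta_n^d\alpha_n/\Lambda_n^{2k}\to\infty$ suffices, and this is sharp for $d\ge2$ and $k\ge1$. Under this condition and with a nonsingular limiting covariance, we give a necessary and sufficient condition for conditional asymptotic normality of the coefficients, which contains the earlier normal limit as a special case.

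## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) extend order statistics to models with covariates, and Chaudhuri (1991) made them nonparametric by fitting local polynomials. Ichimura, Otsu and Altonji (2019), henceforth IOA, follow this estimator into the tail, where $\alpha_n\to0$ while $m_n=n\delta_n^d\alpha_n$ diverges. Their main theorem gives a normal limit when the quantile function is smooth, the conditional density near it is asymptotically constant over the window, and the approximation error is negligible relative to the standard deviation.

An order statistic needs nothing of this kind. For any continuous $F$, the variable $F(Y_{(j)})$ has a beta law, and properties of $F$ matter only when $F$ is inverted. We determine how far the same separation holds for local polynomial regression quantiles. The counterpart of $F(Y_{(j)})$ is the level error $M_n(\hat\beta_n)$ defined in (2.2). We assume a positive continuous covariate density, a nonnegative kernel that is continuous on a cube, and a continuous conditional distribution function.

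Theorem 1 shows that the level error is $O_p(\sqrt{m_n})$ whenever $m_n$ is bounded away from zero. It also shows that the level error is asymptotically normal when $m_n/\Lambda_n^{2k}\to\infty$, where $\Lambda_n\alpha_n$ bounds the levels attained by the population fit. In the setting of IOA, $\Lambda_n\to1$. In every model, $\Lambda_n\le1/\alpha_n$. Theorem 2 shows that the resulting condition $n\delta_n^d\alpha_n^{2k+1}\to\infty$ is the exact threshold for validity over all response distributions.

Two further theorems concern the coefficients. Theorem 3 gives their rate under a two-sided growth condition on the distribution function, with no restriction on the bias. Theorem 4 characterizes their convergence to normal and other limits when the level error has a nonsingular normal limit. We do not improve the almost sure iterated logarithm rate of IOA, and we do not treat their global estimator.

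IOA expand the objective function locally, which is impossible in our generality. We start instead from the finite-sample description of regression quantiles by Koenker and Bassett (1978). Multiplying the odds of each conditional distribution by a constant yields an exact identity, (A.3) below, that resembles the fundamental identity of Wald (1944). Changes of measure for data-dependent regions also underlie the stopping set results of Zuyev (1999) for Poisson processes. We have not seen (A.3) elsewhere.

Related limit theorems in the tails are due to Chernozhukov (2005) for linear models, Daouia, Gardes and Girard (2013) for local constant fits, Yoshida (2021) for splines, and Kurisu and Otsu (2023) for local linear fits. All impose extreme value conditions. At fixed levels, Guerre and Sabbah (2012) and Portnoy (2012) obtain refined approximations from regular densities, and Angrist, Chernozhukov and Fernández-Val (2006) allow misspecification. Knight (1998) gives sufficient conditions for non-normal limits in linear models. Theorem 4 adds a converse, in the spirit of Smirnov's (1952) theory for order statistics. In conformal prediction, Gibbs, Cherian and Candès (2025) and Duchi (2025) give distribution-free bounds for the out-of-sample version of the level error, in expectation and with high probability respectively.

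The estimator is defined in Section 2, the theorems are stated in Section 3, and Appendix A gives the proofs.

## 2. Setup and estimator

Let $\{Y_i,X_i\}_{i=1}^n$ be observations in $\mathbb R\times\mathbb R^d$ with conditional distribution function $F_Y(y|x)$ and conditional quantiles $\theta_\alpha(x)$. Fix a point $x_r$ and a degree $k\ge0$. For $w\in\mathbb R^d$, let $z(w)\in\mathbb R^s$ list the monomials $w^u$ with $|u|\le k$, starting with the constant $1$. Put
$$w_i=(X_i-x_r)/\delta_n,\qquad z_i=z(w_i),\qquad K_i=K(w_i),\qquad \mathbb C_n=x_r+\delta_n[-1,1]^d .$$
Sums and maxima over $i$ are restricted to $K_i>0$. With $\rho_\alpha(v)=(\alpha-\mathbb I\{v\le0\})v$, the estimator is
$$\hat\beta_n=\arg\min_{b\in\mathbb R^s}\sum_iK_i\,\rho_{\alpha_n}(Y_i-z_i'b).\tag{2.1}$$
If the minimizer is not unique, we take the lexicographically smallest one. The estimator is defined whenever the $z_i$ span $\mathbb R^s$. Under the assumptions below, this event has probability tending to one. The derivative $D^u\theta_{\alpha_n}(x_r)$ is estimated by $u!\,\delta_n^{-|u|}\hat\beta_{n,u}$. Upper tails are handled by changing the sign of $Y$.

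The polynomial with coefficients $b$ attains the level $p_i(b)=F_Y(z_i'b|X_i)$ at $X_i$. Define
$$M_n(b)=\sum_iK_iz_i\{p_i(b)-\alpha_n\},\qquad V_n(b)=\sum_iK_i^2z_iz_i'\,p_i(b)\{1-p_i(b)\}.\tag{2.2}$$
We call $M_n(\hat\beta_n)$ the level error, and write
$$N_n=n\delta_n^d,\qquad m_n=N_n\alpha_n,\qquad \hat m_n=\alpha_n\sum_iK_i,\qquad U_n=m_n^{-1/2}M_n(\hat\beta_n).$$

When $F_Y(\cdot|x)$ is continuous, $M_n$ is the gradient of the coercive convex function $\sum_iK_i\int_0^{z_i'b}\{F_Y(y|X_i)-\alpha_n\}dy$. It therefore has a zero $\beta_n^*$, which we call the population fit.

We write $\Pr_X$, $E_X$ and $\mathcal L_X$ for probability, expectation and law given the covariates. The bounded Lipschitz distance between laws is denoted by $d_{BL}$.

## 3. Asymptotic properties of the estimator

The level error is treated in Section 3.1 and the coefficients in Section 3.2. Three assumptions are maintained throughout.

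**Assumption D.** *For each $n$ the observations are iid. The law of $X$ is fixed, with a density $f_X$ that is positive and continuous near $x_r$. Also $\alpha_n\in(0,1/2]$, $\delta_n\to0$ and $N_n\to\infty$.*

**Assumption K.** *$K$ is a probability density that is continuous on $[-1,1]^d$ and vanishes outside this cube.*

**Assumption F.** *For every $x$, the function $F_Y(\cdot|x)$ is continuous. It may depend on $n$.*

Assumption F does not require a density, a tail index or any regularity in $x$. It covers bounded and unbounded supports together. Define $R=\sup_wK(w)|z(w)|^2$ and the positive definite matrices
$$Q=f_X(x_r)\int Kzz'\,dw,\qquad Q_1=f_X(x_r)\int K^2zz'\,dw .$$

### 3.1. Level error

For the normal limit we use one more condition.

**Assumption S.** *$m_n\to\infty$, and $b_n$ is a function of the covariates with $M_n(b_n)=O_p(\sqrt{m_n})$. One of the following holds.*

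*(i) $\Lambda_n^{2k}/m_n\xrightarrow{p}0$, where $\Lambda_n=\max\{1,\max_ip_i(b_n)/\alpha_n\}$.*

*(ii) $d=1$, and $\sup\{\max_ip_i(b):|M_n(b)|\le C\sqrt{m_n}\}\xrightarrow{p}0$ for every $C>0$.*

The choice $b_n=\beta_n^*$ is always available, and $\Lambda_n\le1/\alpha_n$. Hence Assumption S holds in every model when $N_n\alpha_n^{2k+1}\to\infty$, and in particular at any fixed level.

**Theorem 1** (Level error). *Suppose that Assumptions D, K and F hold.*

**(i) Convergence rate:** *For every $n$, every $\zeta>0$ and all covariate values at which $\hat\beta_n$ is defined,*
$$\Pr{}_X\Big\{|M_n(\hat\beta_n)|>4\sqrt{sR\,\hat m_n\zeta}+4sR\zeta+2s^{3/2}R\Big\}\le2s\,e^{-\zeta}.$$

**(ii) Moment identity:** *If $m_n\to\infty$, then for every $u\in\mathbb R^s$,*
$$E_X\exp\Big\{u'U_n-\frac{u'V_n(\hat\beta_n)u}{2m_n}\Big\}\xrightarrow{p}1 .$$

**(iii) Asymptotic distribution:** *If Assumption S also holds, then*
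$$d_{BL}\Big(\mathcal L_X(U_n),\,N\big(0,V_n(b_n)/m_n\big)\Big)\xrightarrow{p}0.\tag{3.1}$$

Since $\hat m_n/m_n\xrightarrow{p}f_X(x_r)$, part (i) gives $U_n=O_p(1)$ whenever $m_n$ is bounded away from zero. No factor $\log n$ or $\log(1/\alpha_n)$ appears.

Part (ii) shows that the only possible obstacle to normality is randomness of $V_n(\hat\beta_n)/m_n$. The next theorem shows that this obstacle is real.

**Theorem 2** (Sharpness). *Suppose that Assumptions D and K hold.*

**(i)** *Let $k\ge1$ and $m_n\to\infty$. Let $\bar\Lambda_n\in[1,1/\alpha_n]$ be nonrandom with $m_n/\bar\Lambda_n^{2k}$ bounded. Suppose that $d\ge2$ or that $\bar\Lambda_n=1/\alpha_n$. Then there are conditional distributions satisfying Assumption F, and vectors $b_n$ with $M_n(b_n)=O_p(\sqrt{m_n})$ and $\Pr\{\Lambda_n\le\bar\Lambda_n\}\to1$, for which the $d_{BL}$ distance from $\mathcal L_X(U_n)$ to the set of all normal laws does not tend to zero in probability.*

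**(ii)** *Let $k\ge0$ and $d\ge1$. Then (3.1), with $b_n=\beta_n^*$, holds for every sequence of conditional distributions satisfying Assumption F if and only if*
$$n\delta_n^d\alpha_n^{2k+1}\to\infty .$$

The counterexamples vary with $n$, so Theorem 2 concerns validity uniformly over models.

The exponent has the following explanation. A polynomial of degree $k$ with coefficients of order one can be $O(m_n^{-1/2})$ on a strip of width $m_n^{-1/(2k)}$. If a fixed share of the probability below the fit lies in such a strip, it can be rearranged while $M_n$ changes by only $O(\sqrt{m_n})$. A strip holding that much probability has width at least of order $1/\Lambda_n$.

### 3.2. Coefficients

To convert the rate of the level error into a rate for $\hat\beta_n$, we need $F_Y$ to increase near the quantile.

**Assumption G.** *There are numbers $\phi_n>0$ and a constant $L\ge1$ such that, for $x\in\mathbb C_n$ and $|y|\le\alpha_n/(L\phi_n)$,*
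$$\phi_n|y|/L\le|F_Y(\theta_{\alpha_n}(x)+y|x)-\alpha_n|\le L\phi_n|y| .$$

Let $\beta_n$ be any nonrandom vector, for instance the vector of scaled Taylor coefficients $\delta_n^{|u|}D^u\theta_{\alpha_n}(x_r)/u!$ used by IOA. Set
$$r_n=\sup_{w\in[-1,1]^d}|\theta_{\alpha_n}(x_r+\delta_nw)-z(w)'\beta_n|,\qquad \sigma_n=\sqrt{\frac{\alpha_n}{N_n\phi_n^2}} .$$

**Theorem 3** (Coefficients: Convergence rate). *Suppose that Assumptions D, K, F and G hold. There are constants $c,C>0$ such that, on an event of the covariates whose probability tends to one,*
$$\Pr{}_X\big\{|\hat\beta_n-\beta_n|>C(r_n+\sigma_n\sqrt\zeta)\big\}\le2s\,e^{-\zeta}\qquad\text{for all }1\le\zeta\le cm_n .$$

IOA's Theorem 1 requires $r_n=o(\sigma_n)$ for its rate, and requires $r_n$ to be negligible relative to the distance from the quantile to the lower endpoint. Here $r_n$ is unrestricted.

The next result does not use Assumption G.

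**Theorem 4** (Coefficients: Asymptotic distribution). *Suppose that Assumptions D, K, F and S hold, and that $V_n(b_n)/m_n\xrightarrow{p}\Omega$, a nonrandom positive definite matrix. Let $Z\sim N(0,\Omega)$, let $\bar b_n$ be any function of the covariates, and let $\tau_n>0$ be nonrandom. Let $\Psi$ be a homeomorphism of $\mathbb R^s$ that is the gradient of a convex function. Then*
$$d_{BL}\Big(\mathcal L_X\big((\hat\beta_n-\bar b_n)/\tau_n\big),\,\mathcal L\big(\Psi^{-1}(Z)\big)\Big)\xrightarrow{p}0$$
*if and only if*
$$m_n^{-1/2}M_n(\bar b_n+\tau_nt)\xrightarrow{p}\Psi(t)\qquad\text{for every }t\in\mathbb R^s.\tag{3.2}$$

For positive definite $H$, the choice $\Psi(t)=Ht$ gives a necessary and sufficient condition for the conditional limit $N(0,H^{-1}\Omega H^{-1})$. Conditional convergence implies unconditional convergence to the same law.

To recover IOA's Theorem 1 (iii), let $\phi_n$ be the conditional density at $\theta_{\alpha_n}(x_r)$. Their Assumptions C1, F1 and R1 give
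$$F_Y(z(w)'\beta_n+\sigma_ny\,|\,x_r+\delta_nw)=\alpha_n\big[1+m_n^{-1/2}\{y+o(1)\}\big]$$
uniformly over $w\in[-1,1]^d$ and bounded $y$. Since $F_Y\ge0$, this forces $m_n\to\infty$. With $b_n=\bar b_n=\beta_n$ and $\tau_n=\sigma_n$, we obtain $\Lambda_n\to1$, $\Omega=Q_1$, and (3.2) with $\Psi(t)=Qt$. The limit is $N(0,Q^{-1}Q_1Q^{-1})$.

For an example outside their conditions, consider the frontier model
$$Y=\theta_0(X)+W,\qquad \Pr\{W\le y\}=y^\gamma\quad(0\le y\le1),$$
where $W$ is independent of $X$, $\gamma>1$ and $\theta_0\in C^{k+1}$. Let $\alpha_n\to0$, $m_n\to\infty$ and $\delta_n^{k+1}\alpha_n^{-1/\gamma}\to\varrho<\infty$. Put $h(w)=\varrho\sum_{|u|=k+1}D^u\theta_0(x_r)w^u/u!$. When $h\ne0$, IOA's Assumptions C1 (iii) and R1 both fail.

Write $b=\beta_n^0+\alpha_n^{1/\gamma}v$, where $\beta_n^0$ holds the scaled Taylor coefficients of $\theta_0$. For bounded $v$ and large $n$, the level attained at $w$ is $\alpha_n(z'v-h_n)_+^\gamma$, where $h_n\to h$ uniformly. The equation $\int Kz\{(z'v-h)_+^\gamma-1\}dw=0$ is the first order condition of a coercive convex function whose Hessian is positive definite at any solution. It therefore has a unique solution $v^*$.

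Let $b_n$ solve $EM_n(b_n)=0$, so that the corresponding $v$ tends to $v^*$. Then $\Lambda_n$ is bounded, and the variance of $M_n(b)$ for bounded $v$ is $O(N_n\alpha_n^2)=o(m_n)$. Theorem 4 gives
$$\sqrt{m_n}\,\alpha_n^{-1/\gamma}(\hat\beta_n-b_n)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1}),$$
where
$$H=\gamma f_X(x_r)\int Kzz'(z'v^*-h)_+^{\gamma-1}dw,\qquad \Omega=f_X(x_r)\int K^2zz'(z'v^*-h)_+^{\gamma}dw .$$

In this model Assumption G holds for every bandwidth, and $r_n+\sigma_n\to0$ for the Taylor coefficients. When $d=1$, inequality (A.13) below then verifies Assumption S (ii). So for $d=1$, (3.1) holds for every bandwidth with $m_n\to\infty$, even if $\varrho=\infty$.

## Appendix A. Proofs

The subscript $n$ is usually dropped, and $c,C$ denote positive constants that may change from line to line. Write $v_i=K_iz_i$, $F_i=F_Y(\cdot|X_i)$, $\hat p_i=p_i(\hat\beta)$ and $\hat M=M(\hat\beta)$. The first coordinate of $z_i$ is one, so
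$$|v_i|\le R,\qquad |v_i|^2\le RK_i,\qquad \sum_iK_ip_i(b)\le\hat m+|M(b)|.\tag{A.1}$$
By Chebyshev's inequality, the following limits hold in probability:
$$\hat m/m\to f_X(x_r),\qquad \hat Q:=N^{-1}\sum_iK_iz_iz_i'\to Q,\qquad N^{-1}\sum_iK_i^2z_iz_i'\to Q_1 .$$

We use the following reduction. To show that a function of the covariates is $o_p(1)$, it is enough to show that it tends to zero along every sequence of covariate values on which finitely many given $O_p(1)$ quantities are bounded and countably many given $o_p(1)$ quantities tend to zero. Indeed, if the function exceeded some $\eta>0$ with probability at least $\eta$ along a subsequence, such covariate values could be chosen inside that event.

### A.1. Proof of Theorem 1 (i)

Fix the covariates.

*Step 1: The law of the estimator.* Call a set $B$ of $s$ indices a basis if $\{z_i\}_{i\in B}$ is linearly independent. Let $b_B$ solve $z_i'b=Y_i$ for $i\in B$. By independence and continuity, almost surely $Y_j\ne z_j'b_B$ for every basis $B$ and every $j\notin B$.

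The objective in (2.1) is convex, piecewise linear and coercive. Its lexicographically smallest minimizer is an extreme point of the solution set. It therefore equals $b_B$ for exactly one basis $B$.

Put $D_i=\mathbb I\{Y_i<z_i'b_B\}$ for $i\notin B$. The derivative of the objective at $b_B$ in direction $e$ is
$$\sum_{i\notin B}(D_i-\alpha)v_i'e+\sum_{i\in B}K_i\rho_\alpha(-z_i'e).$$
We have $\hat\beta=b_B$ exactly when this derivative is nonnegative for all $e$ and positive for all lexicographically negative $e$. This condition involves the responses only through $(B,D)$. Let $\mathcal C$ be the collection of pairs $(B,D)$ that satisfy it. The collection $\mathcal C$ does not depend on the response distributions.

Consequently, for any continuous distribution functions $G_i$,
$$\sum_{(B,D)\in\mathcal C}\int\prod_{i\notin B}G_i(z_i'b_B)^{D_i}\{1-G_i(z_i'b_B)\}^{1-D_i}\prod_{i\in B}dG_i(y_i)=1.\tag{A.2}$$
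Here $b_B$ is computed from $(y_i)_{i\in B}$. For $G_i=F_i$, the terms of (A.2) give the joint law of $(B,D,\hat\beta)$.

*Step 2: Change of measure.* Given real numbers $a_i$, put $\omega_i(p)=1+(e^{a_i}-1)p$ and $G_i=e^{a_i}F_i/\omega_i(F_i)$. Each $G_i$ is a continuous distribution function, and
$$1-G_i=\frac{1-F_i}{\omega_i(F_i)},\qquad dG_i=\frac{e^{a_i}}{\omega_i(F_i)^2}\,dF_i .$$
Substitute these expressions in (A.2), and note that $y_i=z_i'b_B$ for $i\in B$. This gives
$$E_X\Bigg[\prod_{i\notin B}\frac{e^{a_iD_i}}{\omega_i(\hat p_i)}\prod_{i\in B}\frac{e^{a_i}}{\omega_i(\hat p_i)^2}\Bigg]=1,\tag{A.3}$$
where $(B,D)$ is now the pair selected by the estimator.

Optimality provides $t_i\in[0,1]$ such that $\sum_{i\notin B}D_iv_i+\sum_{i\in B}t_iv_i=\alpha\sum_iv_i$. Take $a_i=-\lambda'v_i$ and define
$$\mathcal E(\lambda)=\alpha\sum_ia_i-\sum_i\log\omega_i(\hat p_i).$$
The logarithm of the product in (A.3) equals
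$$\mathcal E(\lambda)+\sum_{i\in B}\{(1-t_i)a_i-\log\omega_i(\hat p_i)\}.$$
Both $(1-t_i)a_i$ and $\log\omega_i(\hat p_i)$ lie between $0$ and $a_i$. Their difference is thus at most $R|\lambda|$ in absolute value, and
$$e^{-sR|\lambda|}\le E_X\,e^{\mathcal E(\lambda)}\le e^{sR|\lambda|}.\tag{A.4}$$

*Step 3: The tail bound.* For $|a|\le1$ and $p\in[0,1]$,
$$pa\le\log\{1+(e^a-1)p\}\le pa+pa^2 .$$
Together with (A.1), this gives, for $|\lambda|\le1/R$,
$$\lambda'\hat M-R|\lambda|^2(\hat m+|\hat M|)\le\mathcal E(\lambda)\le\lambda'\hat M.\tag{A.5}$$

Let $0<t\le1/(2R\sqrt s)$. One of the $2s$ signed coordinate vectors $e$ satisfies $e'\hat M\ge|\hat M|/\sqrt s$. For that vector, $\mathcal E(te)\ge t|\hat M|/(2\sqrt s)-Rt^2\hat m$. Summing (A.4) over the $2s$ vectors yields
$$E_X\exp\{t|\hat M|/(2\sqrt s)\}\le2s\exp(Rt^2\hat m+sRt).\tag{A.6}$$
By Markov's inequality, $|\hat M|$ exceeds $2\sqrt s\,(Rt\hat m+sR+\zeta/t)$ with probability at most $2se^{-\zeta}$. The choice $t=\min\{\sqrt{\zeta/(R\hat m)},\,1/(2R\sqrt s)\}$ gives the stated bound. ∎

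### A.2. Proof of Theorem 1 (ii)

Fix covariate values with $\hat m=O(m)$. Taking $t$ proportional to $m^{-1/2}$ in (A.6) shows that
$$\limsup_nE_X\,e^{a|U_n|}<\infty\qquad\text{for every }a>0.\tag{A.7}$$
For $|a|\le1$,
$$\log\{1+(e^a-1)p\}=pa+p(1-p)a^2/2+O(p|a|^3).$$
By (A.1) and (A.7), it follows that
$$\mathcal E(u/\sqrt m)=u'U_n-\frac{u'V(\hat\beta)u}{2m}+O\Big(\frac{\hat m+|\hat M|}{m^{3/2}}\Big),$$
and that the remainder tends to zero in probability.

The left side is at most $u'U_n$ by (A.5), and so is the sum of the first two terms on the right. Their exponentials are therefore uniformly integrable by (A.7). Finally, $E_Xe^{\mathcal E(u/\sqrt m)}\to1$ by (A.4). ∎

### A.3. Proof of Theorem 1 (iii)

*Step 1: Outline.* Fix covariate values as in the reduction. We show below that, for every $C$,
$$\sup_{b:\,|M(b)|\le C\sqrt m}|V(b)-V(b_n)|=o(m).\tag{A.8}$$
By (A.1), $V(b_n)/m$ is bounded, so we may pass to a subsequence on which it converges to some $\Omega$. Since $U_n$ is tight, (A.8) gives $V(\hat\beta)/m\to\Omega$ in probability. Part (ii) and (A.7) then yield $E_Xe^{u'U_n}\to e^{u'\Omega u/2}$ for all $u$. Hence $U_n$ converges in law to $N(0,\Omega)$, which proves (3.1).

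To prove (A.8), take $b\ne b_n$ with $|M(b)|\le C\sqrt m$, and put
$$e=\frac{b-b_n}{|b-b_n|},\qquad \Delta_i=p_i(b)-p_i(b_n),\qquad A=|M(b)-M(b_n)|=O(\sqrt m).$$
Each $F_i$ is nondecreasing, so $\Delta_i\,z_i'e\ge0$. Therefore
$$\sum_iK_i|z_i'e|\,|\Delta_i|=e'\{M(b)-M(b_n)\}\le A.\tag{A.9}$$

*Step 2: (A.8) under Assumption S (i).* Since $|V(b)-V(b_n)|\le R\sum_iK_i|\Delta_i|$, it suffices to show that this sum is $o(m)$. For $k=0$, this follows at once from (A.9). Let $k\ge1$.

We have $|\Delta_i|=\Delta_i+2\Delta_i^-$, where $\sum_iK_i\Delta_i\le A$ and $\Delta_i^-\le p_i(b_n)\le\Lambda\alpha$. Splitting the negative parts according to the size of $|z_i'e|$ and using (A.9), we obtain for any $t>0$
$$\sum_iK_i|\Delta_i|\le A+\frac{2A}{t}+2\Lambda\alpha\sum_iK_i\mathbb I\{|z_i'e|\le t\}.$$

The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) implies that a nonzero polynomial $P$ of degree at most $k$ satisfies $|P|\le t\sup|P|$ on a subset of $[-1,1]^d$ of measure at most $Ct^{1/k}$. Moreover, the sets $\{w:|z(w)'e|\le t\}$ form a VC class. Over such a class, the empirical measure of $n'$ iid points deviates from its mean by $O(n'^{-1/2})$ in expected supremum (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

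Apply these facts conditionally on the number of covariates in $\mathbb C_n$, which is $O_p(N)$. Simultaneously for all unit vectors $e$ and all $t>0$,
$$\sum_iK_i\mathbb I\{|z_i'e|\le t\}\le CN(t^{1/k}+\epsilon_n),\qquad \epsilon_n=O_p(N^{-1/2}).$$
With $t=(\Lambda\sqrt m)^{-k/(k+1)}$, we conclude that
$$m^{-1}\sum_iK_i|\Delta_i|\le C\big\{m^{-1/2}+(\Lambda^{2k}/m)^{1/(2k+2)}+\Lambda\epsilon_n\big\}.$$
Assumption S (i) gives $\Lambda=o(\sqrt m)=o(\sqrt N)$, so all three terms tend to zero.

*Step 3: (A.8) under Assumption S (ii).* By (A.1) and the assumption, $\sum_i|v_i|^2p_i(b)^2=o(m)$, and the same holds at $b_n$. Let $\mu_n$ be the signed measure on $[-1,1]$ with mass $K_i\Delta_i/m$ at $w_i$. It remains to prove that $\int Kzz'\,d\mu_n\to0$ for an arbitrary sequence of admissible $b$.

The total variation of $\mu_n$ is bounded by (A.1). Pass to a subsequence on which $e\to e_0$ and both $\mu_n$ and $|\mu_n|$ converge weakly, and call the first limit $\mu$. By (A.9), the limit of $|\mu_n|$ is carried by the zeros of $z(w)'e_0$, and hence so is $\mu$. There are at most $k$ such zeros.

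Also $|\int z\,d\mu_n|=A/m\to0$, so $\mu$ annihilates all polynomials of degree at most $k$. Lagrange interpolation gives $\mu=0$. The claim follows because $Kzz'$ is continuous on $[-1,1]$. ∎

### A.4. Proof of Theorem 2

We construct a model in which $U_n$ follows two different normal laws on two open sets. Put $\varepsilon=1/\bar\Lambda_n\ge\alpha$. Since $m\varepsilon^{2k}$ is bounded, $\varepsilon\to0$ and $\alpha\to0$.

*Step 1: A function with vanishing moments.* Write $w=(w_1,\tilde w)$. Choose a number $w_1^\circ$ and a closed cube $J$ of dimension $d-1$ such that $\{w_1^\circ\}\times J$ lies in $(-1,1)^d$ and $K>0$ on a neighborhood of this set. For $d=1$, the variable $\tilde w$ and integration over it are omitted. With $\xi=(w_1-w_1^\circ)/\varepsilon$, define
$$g(\xi,\tilde w)=\mathbb I_J(\tilde w)\Big[\sum_{j=0}^k(-1)^{k-j}\binom kj\mathbb I_{[j,j+1)}(\xi)+\mathbb I_{[0,1)}(\xi)\,\psi\Big].$$
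The function $\psi$ satisfies $|\psi|\le1/2$ and is chosen as follows.

- If $d\ge2$, the functions $K(w_1^\circ,\tilde w)$ and $K(w_1^\circ,\tilde w)w_2^{2k}$ cannot both be polynomials of degree at most $k$ on $J$. Take one that is not. Let $\psi(\tilde w)$ be a small positive multiple of its residual after $L^2(J)$ projection on those polynomials. Both functions are entries of $Kzz'$, so $\int_JKzz'\psi\,d\tilde w\ne0$ at $w_1=w_1^\circ$.
- If $d=1$, let $\psi(\xi)$ be $\eta$ times the Legendre polynomial of degree $k$ on $[0,1]$, where $\eta\in\{0,1/2\}$. The two values of $\eta$ give different values of $\int g|g|\,d\xi$. Choose one for which this integral is nonzero.

A $k$-th difference annihilates polynomials of degree below $k$. Using also the orthogonality of $\psi$, we have in both cases
$$\iint z(w_1^\circ+\varepsilon\xi,\tilde w)\,g\,d\xi\,d\tilde w=O(\varepsilon^k).\tag{A.10}$$
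Moreover $gP\ge0$, where $P(w)=\prod_{j=1}^k(\xi-j)$. Let $b^0=0$, and let $b^1$ be the coefficient vector of $P$.

*Step 2: The conditional distribution.* Put $f_n(w)=f_X(x_r+\delta w)$. For a small constant $c_0>0$, let
$$q=\frac{c_0\alpha\,g}{\varepsilon Kf_n},$$
with $q=0$ where $g=0$. Denote its positive and negative parts by $q_+$ and $q_-$.

Let $\nu$ solve $\alpha(\int Kf_nzz'\,dw)\,\nu=\int Kf_nz\,q_-\,dw$. Then $|\nu|\le Cc_0$. Define
$$p^0=\alpha(1-z'\nu)+q_-,\qquad p^1=\alpha(1-z'\nu)+q_++2\alpha m^{-1/2}\operatorname{sgn}P .$$
For small $c_0$ and large $n$, we have $\alpha/4\le p^j\le3/4$ and $p^0\le\alpha/\varepsilon$.

Choose $\tau=\tau_n>0$ so small that, with probability tending to one, no $w_i\in[-1,1]^d$ satisfies $|P(w_i)|\le2\tau$. At points of the cube with $|P(w)|>2\tau$, prescribe
$$F_Y(z(w)'b^j+y\,|\,x_r+\delta w)=p^j(w)+\frac{\alpha y}{\tau\sqrt m},\qquad |y|\le\tau,\quad j=0,1.\tag{A.11}$$
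The two pieces are compatible with monotonicity, because $(p^1-p^0)\operatorname{sgn}P\ge2\alpha/\sqrt m$. Complete them to a continuous distribution function by linear interpolation and linear tails. At all other points use a fixed continuous law. With $b_n=b^0$, we have $\Lambda_n\le\bar\Lambda_n$ with probability tending to one.

*Step 3: Two covariance matrices.* By construction, $\int Kf_nz(p^0-\alpha)\,dw=0$. By (A.10),
$$N\int Kf_nz(p^1-\alpha)\,dw=O(m\varepsilon^k+\sqrt m)=O(\sqrt m).$$
Since $\int p^j\,dw=O(\alpha)$, the sums $\sum_iv_i\{p^j(w_i)-\alpha\}$ have variance $O(m)$. Hence $M(b^j)=O_p(\sqrt m)$ for $j=0,1$.

The same variance bound gives
$$\frac{V(b^j)}m=\alpha^{-1}\int K^2f_nzz'\,p^j(1-p^j)\,dw+o_p(1).$$
Pass to a subsequence on which these two deterministic terms converge, to $\Omega_0$ and $\Omega_1$, and on which $\alpha/\varepsilon\to\kappa\le1$. Both limits are positive definite, because $p^j(1-p^j)\ge\alpha/16$.

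Next,
$$p^1(1-p^1)-p^0(1-p^0)=q-q|q|+O(\alpha|q|+\alpha m^{-1/2}).$$
With $K$ and $z$ evaluated at $(w_1^\circ,\tilde w)$, it follows that
$$\Omega_1-\Omega_0=c_0\iint Kzz'g\,d\xi\,d\tilde w-\frac{c_0^2\kappa}{f_X(x_r)}\iint zz'g|g|\,d\xi\,d\tilde w .$$
If $d\ge2$, the first integral equals $\int_JKzz'\psi\,d\tilde w\ne0$, and the first term dominates for small $c_0$. If $d=1$, the first integral vanishes, $\kappa=1$, and the upper left entry of the second integral is nonzero. In both cases $\Omega_0\ne\Omega_1$.

*Step 4: Two local limits.* Suppose that the distance from $\mathcal L_X(U_n)$ to the normal laws is $o_p(1)$. Select a sequence of covariate values along which:

- this distance tends to zero;
- (A.11) applies to every observation;
- the limits in probability obtained above hold;
- $M(b^j)/\sqrt m$ is bounded.

By (A.7), on a further subsequence $U_n$ converges to a possibly degenerate normal law $\mathcal N$, and $M(b^j)/\sqrt m\to u_j$.

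For $|t|<s^{-1/2}$ we have $|z_i't|<1$, so (A.11) gives
$$M(b^j+\tau t)=M(b^j)+\sqrt m\,\hat Qt.\tag{A.12}$$
The map $M$ is monotone everywhere and strictly monotone on this ball. It therefore takes the values in (A.12) nowhere else.

Let $S_j=\sum_iv_i(\mathbb I\{Y_i\le z_i'b^j\}-\alpha)$. By the Lindeberg theorem, $Z_j:=\{M(b^j)-S_j\}/\sqrt m$ converges in law to $N(0,\Omega_j)$. The increment of the objective (2.1) from $b^j$ to $b^j+\tau t$, divided by $\tau\sqrt m$, equals
$$\frac{t'S_j}{\sqrt m}+\frac1{\sqrt m}\sum_iK_i\int_0^{z_i't}\big(\mathbb I\{Y_i\le z_i'b^j+\tau y\}-\mathbb I\{Y_i\le z_i'b^j\}\big)dy .$$
By (A.11), the second term has mean $t'\hat Qt/2$ and variance $O(m^{-1/2})$.

For random convex functions, pointwise convergence in probability on an open convex set is uniform on compact subsets (Pollard, 1991). The second term thus converges to $t'Qt/2$ uniformly on compact subsets of the ball.

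Put $\hat t=(\hat\beta-b^j)/\tau$ and $t^*=-Q^{-1}S_j/\sqrt m$. By convexity, $\hat t-t^*=o_p(1)$ on the event that either vector lies in a given compact subset of the ball. On that event, (A.12) gives $U_n=Z_j+o_p(1)$.

Let $O_j=\{u_j+Qt:|t|<s^{-1/2}\}$. For large $n$, if $U_n$ or $Z_j$ lies in a fixed compact subset of $O_j$, then $\hat t$ or $t^*$, respectively, lies in a fixed compact subset of the ball. Hence $\varphi(U_n)-\varphi(Z_j)=o_p(1)$ for every continuous $\varphi$ with compact support in $O_j$.

Thus $\mathcal N$ coincides with $N(0,\Omega_j)$ on $O_j$. Normal laws that have the same positive density on an open set are equal. So $\Omega_0=\Omega_1$, which contradicts Step 3. This proves part (i).

*Step 5: Part (ii).* Sufficiency follows from Theorem 1 (iii) and $\Lambda_n\le1/\alpha$. For necessity, take a subsequence on which $N\alpha^{2k+1}$ is bounded and on which $m$ either diverges or is bounded.

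If $m\to\infty$, then $k\ge1$, and part (i) applies with $\bar\Lambda_n=1/\alpha$.

If $m$ is bounded, let $Y$ be standard normal and independent of $X$. Then $p_i(\beta_n^*)=\alpha\to0$, so $V(\beta_n^*)/m\xrightarrow{p}Q_1$. The first coordinate of $U_n$ is at least $-\hat m/\sqrt m$, which exceeds a fixed constant with probability tending to one. The law $N(0,Q_1)$ gives positive probability to values below any constant, so (3.1) fails. ∎

### A.5. Proof of Theorem 3

Work on the event where $\hat Q\ge Q/2$ and $\hat m\le2f_X(x_r)m$. Since the $z_i$ are bounded, there is $c_1>0$ such that $\sum_iK_i\mathbb I\{|z_i'e|\ge c_1\}\ge c_1N$ for every unit vector $e$.

Put $\ell=\alpha/(L\phi)$. Take $b$ with $|M(b)|\le m$, write $\Delta=b-\beta_n$, and suppose that $|\Delta|\ge2r/c_1$. Consider
$$\Delta'M(b)=\sum_iK_i(z_i'\Delta)\{p_i(b)-\alpha\}.$$
Terms with $|z_i'\Delta|>r$ are nonnegative. By Assumption G, those with $|z_i'\Delta|\ge c_1|\Delta|$ sum to at least $cN\phi|\Delta|\min(|\Delta|,\ell)$.

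Now consider the terms with $|z_i'\Delta|\le r$. If $2r\le\ell$, Assumption G bounds their absolute sum by $CN\phi r^2$. If $2r>\ell$, (A.1) bounds it by $Crm=CLN\phi r\ell$. In both cases the bound is at most $CN\phi\,r\min(r,\ell)$.

Therefore $|M(b)|\ge cN\phi\min(|\Delta|,\ell)$ whenever $|\Delta|$ exceeds a large constant multiple of $r$. Since $N\phi\ell=m/L$, there is $c_2>0$ such that
$$|M(b)|\le c_2m\quad\Longrightarrow\quad|b-\beta_n|\le C\Big(r+\frac{|M(b)|}{N\phi}\Big).\tag{A.13}$$
For $1\le\zeta\le cm$ with $c$ small, Theorem 1 (i) gives $|\hat M|\le C\sqrt{m\zeta}\le c_2m$ with conditional probability at least $1-2se^{-\zeta}$. The result follows from (A.13) and $\sqrt m/(N\phi)=\sigma_n$. ∎

### A.6. Proof of Theorem 4

Put $T_n=(\hat\beta-\bar b_n)/\tau_n$ and $\Psi_n(t)=m^{-1/2}M(\bar b_n+\tau_nt)$. Then $\Psi_n$ is the gradient of a convex function, and $U_n=\Psi_n(T_n)$. By Theorem 1 (iii) and the reduction, we may fix covariate values along which $U_n$ converges in law to $Z$.

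*Step 1: Limits of monotone graphs.* Suppose that each point in a dense subset of the graph of $\Psi$ is a limit of points of the graphs of $\Psi_n$. We claim that
$$t_n\to t\ \Longrightarrow\ \Psi_n(t_n)\to\Psi(t),\qquad\quad \Psi_n(t_n)\to y\ \Longrightarrow\ t_n\to\Psi^{-1}(y).\tag{A.14}$$

Let $t_n\to t$ and $y_n=\Psi_n(t_n)$. Choose finitely many points $(t^j,\Psi(t^j))$ of the dense subset such that $t$ is interior to the convex hull of the $t^j$. Let $(t_n^j,y_n^j)$ be the approximating points. Monotonicity gives $(y_n-y_n^j)'(t_n^j-t_n)\le0$ for each $j$, so $y_n$ is bounded.

Any limit point $y$ of $y_n$ satisfies $\{y-\Psi(\tilde t)\}'(t-\tilde t)\ge0$ for $\tilde t$ in a dense set, and hence for all $\tilde t$ by continuity. Letting $\tilde t\to t$ along each direction gives $y=\Psi(t)$. The second implication follows by exchanging the two coordinates of the graphs.

*Step 2: Sufficiency.* Under (3.2), we may assume that $\Psi_n(t)\to\Psi(t)$ for all rational $t$. The second implication in (A.14) and the Skorokhod representation of $U_n$ show that $T_n$ converges in law to $\Psi^{-1}(Z)$.

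*Step 3: Necessity.* Suppose that $T_n$ converges in law to $\Psi^{-1}(Z)$. Then $(T_n,U_n)$ is tight. Let $\pi$ be a subsequential limit of its law.

Every point in the support of $\pi$ is a limit of points of the graphs of $\Psi_n$. These graphs are cyclically monotone, and so the support of $\pi$ is too. By McCann (1995), two probability laws on $\mathbb R^s$, one of which is absolutely continuous, have exactly one coupling with cyclically monotone support.

The law of $(\Psi^{-1}(Z),Z)$ is such a coupling, so it equals $\pi$. Its support is the whole graph of $\Psi$, because $\Omega$ is positive definite. Step 1 now gives $\Psi_n(t)\to\Psi(t)$ for every $t$ along the subsequence. Every subsequence has a further subsequence of this kind, which proves (3.2). ∎
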